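# PAC Identification of Good Arms in Concave Bandits of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of identifying $k$ arms from the best $\rho$ fraction of an infinite-armed bandit, up to a tolerance $\epsilon$. Testing randomly drawn arms takes order $1/\rho$ pulls. When the arms form a convex body in $\mathbb R^d$ and the mean reward is concave, optimising the reward takes a number of pulls polynomial in $d$. We show that both costs can be avoided at once. For every log-concave sampling distribution and every bounded concave reward, $\mathrm{poly}(\log(1/\rho),1/\epsilon)$ pulls suffice at constant confidence. This bound involves neither the dimension nor any smoothness parameter. Allowing factors polylogarithmic in $d$, we also attain the optimal rate $\epsilon^{-2}$, up to logarithms. For linear rewards and $\log(1/\rho)\le d$, we show that the sample complexity is $\log^2(1/\rho)/\epsilon^2$, up to factors polylogarithmic in $d$. The cost $1/\rho$ returns if either concavity assumption is dropped.

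## 1. Introduction

In a stochastic multi-armed bandit, an experimenter repeatedly selects an arm and receives a random reward whose mean depends on that arm. In pure exploration, the task is to name a good arm after as few pulls as possible (Even-Dar et al., 2002).

When the arms are too numerous to try, Roy Chaudhuri and Kalyanakrishnan (2017) ask only for an arm in the best $\rho$ fraction, as measured by a sampling distribution. Their later paper (2019), which is our starting point, extends the problem to $k$ arms. For one arm and mistake probability $\delta$, its algorithm $\mathcal P_3$ takes $O(\epsilon^{-2}(\rho^{-1}\log(1/\delta)+\log^2(1/\delta)))$ pulls. Aziz et al. (2018), Ren et al. (2019), and Gong and Sellke (2023) also study the dependence on $k$ and $\delta$. All of these bounds are independent of the size of the arm set, and all are at least linear in $1/\rho$ in the worst case.

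The 2019 paper contrasts random selection with a second approach, which uses side information about the arms and pays for it with extra parameters. Concavity is a standard example. If the arms form a convex body in $\mathbb R^d$ and the mean reward is concave, a near-best arm can be found with about $\mathrm{poly}(d)/\epsilon^2$ pulls (Carpentier, 2024; Fokkema et al., 2024). Order $d^2/\epsilon^2$ pulls are necessary even for linear rewards (Dani et al., 2008; Shamir, 2015). Consider a designer who can adjust a million features of a product, and who wants a design that beats all but one in a billion random designs. The first approach asks for a billion trials, and the second for more.

Can side information remove the factor $1/\rho$ without bringing back the size of the arm set? We prove that it can: $\log(1/\rho)$ takes the place of the dimension. Table 1 summarises the results, which we describe in Section 2. Section 3 gives a lower bound and the dimension-free algorithm. Section 4 gives the algorithms with rate $\epsilon^{-2}$, and Section 5 concludes.

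**Table 1.** Worst-case expected number of pulls for one arm at constant confidence. Here $L=2+\ln(1/\rho)$, and $\tilde O$ hides powers of $\log d$, $\log L$ and $\log(1/\epsilon)$.

| Rewards | Lower bound | Previous upper bound | Upper bound in this paper |
|---|---|---|---|
| Arbitrary | $\Omega(1/(\rho\epsilon^2))$ | $O(1/(\rho\epsilon^2))$ | Unchanged |
| Linear | $\Omega(\min\{d,L\}^2/\epsilon^2)$ | $\tilde O(\min\{1/\rho,d^2\}/\epsilon^2)$ | $\tilde O(L^2/\epsilon^2)$ |
| Concave | As for linear | $\tilde O(\min\{1/\rho,\mathrm{poly}(d)\}/\epsilon^2)$ | $O(L^5\epsilon^{-6}\log^3(L/\epsilon))$ and $\tilde O(L^6/\epsilon^2)$ |

## 2. Problem Definition and Contributions

Let $\mathcal A$ be the set of arms, and $P$ a distribution on $\mathcal A$. Each pull of an arm $x$ gives an independent reward in $[0,1]$ with mean $\mu(x)$. An arm $x$ is *$[\epsilon,\rho]$-optimal* if $P\{x':\mu(x)\ge\mu(x')-\epsilon\}\ge1-\rho$. Equivalently, $\mu(x)\ge q-\epsilon$, where
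$$q=\min\{v:P(\mu\le v)\ge1-\rho\}.$$
The set of top arms, $T=\{\mu\ge q\}$, satisfies $P(T)\ge\rho$.

**Concave $(k,\rho)$ Problem.** An instance consists of a convex body $\mathcal A\subset\mathbb R^d$, a distribution $P$ with a log-concave density and support $\mathcal A$, and a concave function $\mu:\mathcal A\to[0,1]$. It is *linear* if $\mu$ is affine. The algorithm is given $\mathcal A$, $P$, $k$, $\epsilon\in(0,1]$ and $\rho,\delta\in(0,1/2]$. It must stop almost surely, and return $k$ distinct $[\epsilon,\rho]$-optimal arms with probability at least $1-\delta$.

The uniform distribution on any convex body is allowed. We count pulls, and place no limit on computation. Note that $T$ is convex.

Throughout, $L=2+\ln(1/\rho)$, $Z$ is a standard Gaussian vector, and $C$ is a sufficiently large absolute constant that may change between occurrences. Appendix A states the external facts (F1)–(F4) that we use.

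Call an algorithm a *finder* if it returns one $[\epsilon,\rho]$-optimal arm with probability at least $1/3$. The two-phase scheme of $\mathcal P_3$ shows that finders are enough.

**Lemma 2.1 (Amplification).** *A finder that makes $n(\epsilon)$ pulls in expectation yields a solution of the concave $(k,\rho)$ problem, for every $k$, with expected sample complexity $O(n(\epsilon/3)\log(1/\delta)+\epsilon^{-2}\log^2(1/\delta))$.*

*Proof.* Run $\lceil3\ln(2/\delta)\rceil$ independent copies with tolerance $\epsilon/3$. All of them fail with probability at most $\delta/2$. Apply Median Elimination (Even-Dar et al., 2002) to their outputs, with tolerance $\epsilon/3$ and mistake probability $\delta/2$. This takes $O(\epsilon^{-2}\log^2(1/\delta))$ pulls. With probability at least $1-\delta$, the selected arm $x$ has $\mu(x)\ge q-2\epsilon/3$.

Return $(1-\epsilon/3)x+(\epsilon/3)x_i$ for any distinct $x_1,\dots,x_k\in\mathcal A$. By concavity, each has mean at least $\mu(x)-\epsilon/3$. ∎

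These $k$ arms are close to one another, as the definition permits. The difficulty therefore lies in finding the first arm. Our contributions are as follows.

1. Our main result, Theorem 3.2, is a finder for all concave instances whose cost is polynomial in $L$ and $1/\epsilon$ and independent of $d$.
2. Theorem 4.2 reduces any concave instance to optimisation in $O(L^2\log^2(2d))$ dimensions.
3. Theorems 3.1 and 4.4 determine the complexity of linear instances, up to logarithmic factors, when $L\le d$.
4. Theorem 4.5 shows that the assumptions on both $P$ and $\mu$ are needed.

## 3. Bounds Independent of the Dimension

### 3.1. Lower Bound on the Sample Complexity

We adapt the usual hypercube construction for linear bandits (Dani et al., 2008; Shamir, 2015) to the quantile objective.

**Theorem 3.1 (Lower Bound).** *Let $\rho\le1/8$, $\epsilon\le1/16$, $\delta\le1/10$, and $m=\min\{d,\lceil\log_4(1/\rho)\rceil-1\}$. Any algorithm that solves all linear instances in dimension $d$ makes at least $m^2/(11000\,\epsilon^2)$ pulls in expectation on one of them.*

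*Proof.* Let $P$ be uniform on $[-1,1]^d$. For $\sigma\in\{\pm1\}^m$, take Bernoulli rewards with mean
$$\mu_\sigma(x)=\frac12+\frac{4\epsilon}{m}\sum_{i\le m}\sigma_ix_i .$$
The event that all $\sigma_ix_i\ge1/2$ has probability $4^{-m}>\rho$, so $q\ge1/2+2\epsilon$. An $[\epsilon,\rho]$-optimal arm therefore has $m^{-1}\sum_i\sigma_ix_i\ge1/4$. Hence the first returned arm $\hat x$ satisfies
$$\mathbb E_\sigma\Big[\frac1m\sum_i\sigma_i\hat x_i\Big]\ge\frac9{10}\cdot\frac14-\frac1{10}=\frac18 .$$
Averaging over $\sigma$, we find $\sigma,\sigma'$ that differ in a single coordinate $i$ and have $\mathbb E_\sigma\hat x_i-\mathbb E_{\sigma'}\hat x_i\ge1/4$. The two runs are then at total variation distance at least $1/8$. By Pinsker's inequality, their KL divergence is at least $1/32$. Each pull contributes at most $\frac{16}3(8\epsilon/m)^2$ to this divergence, and the bound follows. ∎

### 3.2. An Adaptive Algorithm for Concave Instances

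**Theorem 3.2 (Dimension-Free Sample Complexity).** *Algorithm 1 is a finder for concave instances, and makes $O(L^5\epsilon^{-6}\log^3(L/\epsilon))$ pulls in expectation. Consequently, for all $d$ and $k$, the concave $(k,\rho)$ problem can be solved with expected sample complexity*
$$O\Big(\frac{L^5}{\epsilon^6}\log^3\frac L\epsilon\,\log\frac1\delta+\frac1{\epsilon^2}\log^2\frac1\delta\Big).$$

The algorithm has two phases. The first makes no pulls. It replaces $P$ by a random distribution $\nu$ that retains enough of the top arms. It also constructs a norm in which $\nu$ is strongly log-concave and *every* bounded concave function, after a slight shrinking, is Lipschitz.

A density is *$\alpha$-strongly log-concave* if it is $e^{-\alpha|x|^2/2}$ times a log-concave function.

**Lemma 3.3 (Choice of Geometry).** *One can draw, from a law depending only on $P$ and $\rho$, a distribution $\nu$ on $\mathcal A$, a positive definite matrix $B$, and an interior point $z$ of $\mathcal A$, such that the following hold for the norm $|v|_B=\sqrt{v^\top Bv}$.*

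1. *$\nu$ is $1$-strongly log-concave.*
2. *For every concave $\mu:\mathcal A\to[0,1]$ and $\alpha\in(0,1)$, the function $x\mapsto\mu((1-\alpha)x+\alpha z)$ is $(\sqrt{32L}/\alpha)$-Lipschitz on $\mathcal A$.*
3. *For each fixed $T$ with $P(T)\ge\rho$, we have $\nu(T)\ge e^{-4L}$ with probability at least $1/2$.*

The proof, in Appendix B, uses the stochastic localisation of Eldan (2013). Shrinking the domain to gain a Lipschitz bound goes back to Flaxman et al. (2005). What removes the dimension here is the joint choice of $B$ and $z$ along the localisation path.

The second phase runs the proximal sampler of Lee et al. (2021) on a tilt of $\nu$ towards high rewards. Gopi et al. (2022) implement this sampler with function values, assuming a strongly convex regulariser and a Lipschitz objective. We implement it with the acceptance rule of Barker (1965), which a gambler's-ruin comparison of two arms realises exactly (compare Bechhofer et al., 1968).

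Write $x^\circ=(1-\epsilon/3)x+(\epsilon/3)z$, and set
$$\lambda=\Big\lceil\frac{12L+9}\epsilon\Big\rceil,\qquad G=\frac{23\sqrt L}\epsilon,\qquad V=\lambda G>1000,$$
$$h=\frac1{24V^2\ln V},\qquad N=\Big\lceil\frac{6\ln V}h\Big\rceil,\qquad M=\lceil54\ln V\rceil .$$
To *toss* $x$, pull $x^\circ$, observe its reward $r$, and declare heads with probability $(1+r)/4$. In a *duel*, two points are each tossed once per round, until one wins by leading by $\lambda$ heads.

> **Algorithm 1: DUEL-WALK**
> 1. Draw $(\nu,B,z)$ as in Lemma 3.3, and choose coordinates in which $B=I$.
> 2. Draw $x_0\sim\nu$.
> 3. For $j=1,\dots,N$:
>    - Set $y=x_{j-1}+\sqrt h\,Z$, with a fresh $Z$.
>    - Draw $M+1$ independent points from $\nu_y(dx)\propto e^{-|x-y|^2/(2h)}\nu(dx)$.
>    - Make the first point the incumbent. Each of the others in turn duels the incumbent, and replaces it on winning.
>    - Let $x_j$ be the final incumbent.
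> 4. Return $x_N^\circ$.

*Proof of Theorem 3.2.* Condition on $(\nu,B,z)$. Put $\tilde\mu(x)=\mu(x^\circ)$, so that $\tilde\mu\ge\mu-\epsilon/3$. The log-odds of heads at $x$ are $f(x)=\chi(\tilde\mu(x))$, where $\chi(v)=\ln\frac{1+v}{3-v}$. On $[0,1]$, $\chi$ is concave and $1\le\chi'\le4/3$. Thus $f$ is concave, and by Lemma 3.3 both $f$ and $\tilde\mu$ are $G$-Lipschitz.

**Sample complexity.** In a duel between $x$ and $x'$, ignore the rounds in which the tosses agree. The lead of $x'$ is then a random walk whose up and down probabilities have ratio $e^{f(x')-f(x)}$. The gambler's-ruin formula gives
$$\Pr\{x'\text{ wins}\}=\frac{e^{\lambda f(x')}}{e^{\lambda f(x)}+e^{\lambda f(x')}}.\tag{1}$$
With $t=|f(x)-f(x')|/2$, the expected number of moves is $\lambda\tanh(\lambda t)/\tanh t\le\lambda^2$, and it equals $\lambda^2$ when $t=0$. Both head probabilities lie in $[1/4,1/2]$, so a round produces a move with probability at least $3/8$. A duel therefore costs at most $6\lambda^2$ pulls in expectation. The total is at most $6\lambda^2MN=O(\lambda^4G^2\ln^3V)$, as claimed.

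**Correctness.** Define $\pi\propto e^{\lambda f}\nu$ and $\pi_y\propto e^{\lambda f}\nu_y$. We proceed in three steps.

*Step 1: $\pi$ favours good arms.* Suppose that $\nu(T)\ge e^{-4L}$. On $T$ we have $\tilde\mu\ge q-\epsilon/3$. Since $\chi'\ge1$,
$$\pi\{\tilde\mu<q-2\epsilon/3\}\le e^{-\lambda\epsilon/3}/\nu(T)\le e^{-3}<0.05.\tag{2}$$

*Step 2: an ideal chain approaches $\pi$.* Consider the chain that draws $x_j$ exactly from $\pi_y$. It preserves $\pi$, because $\pi_y$ is the conditional law of $X\sim\pi$ given $X+\sqrt hZ=y$.

The measure $\pi_y$ is $(1+1/h)$-strongly log-concave, and $\pi_{y'}\propto e^{\langle y'-y,x\rangle/h}\pi_y$. By (F2), their Wasserstein distance satisfies
$$W_2(\pi_y,\pi_{y'})\le\frac{|y-y'|}{1+h}.$$
Sharing $Z$ between two copies of the chain shows that each step contracts $W_2$ by the factor $1/(1+h)$. Fact (F2) also gives $W_2(\nu,\pi)\le V$. The ideal $x_N$ is thus within distance $V(1+h)^{-N}\le V^{-2}$ of $\pi$. By Markov's inequality, it can be coupled with $X\sim\pi$ so that
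$$\Pr\{|\tilde\mu(x_N)-\tilde\mu(X)|>\epsilon/3\}\le\frac{3G}{\epsilon V^2}\le\frac1V.\tag{3}$$

*Step 3: the duels simulate the ideal chain.* Fix $y$. Let $\varphi=\lambda(f-\mathbb E_{\nu_y}f)$ and $\Omega=\{|\varphi|\le1\}$. By (F2), $\mathbb E_{\nu_y}e^{t\varphi}\le\exp(t^2/(48\ln V))$ for all real $t$. Hence $\nu_y(\Omega^c)\le2V^{-12}$. Since $\mathbb E_{\nu_y}e^\varphi\ge1$, the Cauchy–Schwarz inequality gives $\pi_y(\Omega^c)\le2V^{-6}$.

Condition on all $M+1$ draws lying in $\Omega$. They are then independent with law $\nu_y(\cdot\mid\Omega)$. By (1), the incumbent forms a Markov chain that is reversible for $\pi_y(\cdot\mid\Omega)$. Every challenger wins with probability at least $1/(1+e^2)>1/9$, so the transition kernel dominates $\frac19\nu_y(\cdot\mid\Omega)$. After $M$ duels, the total variation distance to $\pi_y(\cdot\mid\Omega)$ is at most $(8/9)^M\le V^{-6}$.

Removing the conditioning, the law of $x_j$ given $y$ is within
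$$2(M+1)V^{-12}+3V^{-6}\le4V^{-6}$$
of $\pi_y$. The real and ideal chains can therefore be coupled to agree except with probability $4NV^{-6}<0.001$.

Combining this with (2) and (3), we have $\mu(x_N^\circ)\ge q-\epsilon$ with probability above $0.9$ whenever $\nu(T)\ge e^{-4L}$. The latter event has probability at least $1/2$, so the algorithm is a finder. Lemma 2.1 completes the proof. ∎

## 4. Algorithms with the Optimal Rate in the Tolerance

In this section we choose affine coordinates in which $P$ is *isotropic*: it has mean $0$ and covariance $I$. We write $\kappa=C\ln(2d)\ge1$ for the constant in (F4), and $a$ for the mean of $P(\cdot\mid T)$. Inequality (4) in Appendix A gives $|a|\le L$.

### 4.1. Solving Concave Instances

It takes about $1/\rho$ random points to hit $T$. The following lemma, proved in Appendix C, shows that a random flat of polylogarithmic dimension does so.

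**Lemma 4.1 (Random Flats Meet the Top Arms).** *Fix $u\in\mathbb R^d$ with $|a-u|\le R$, and let $s\ge C(L+\kappa^2R^2)$. Let $\Gamma$ be a $d\times s$ matrix of independent standard Gaussians. With probability at least $0.9$, there is a $w\in\mathbb R^s$ with $|w|\le1/\kappa$ and $u+\Gamma w\in T$.*

Gordon (1988) and Amelunxen et al. (2014) describe when a random subspace meets a convex cone, in terms of its Gaussian width or statistical dimension. Cartis et al. (2023) use such results for optimisation. The only measure of size in Lemma 4.1 is the mass of $T$ under an arbitrary log-concave distribution. Its main external ingredient is the comparison theorem of Bizeul and Klartag (2025).

**Theorem 4.2 (Reduction to Low Dimension).** *Suppose that, on every convex body of dimension at most $s$, a concave mean reward can be maximised to within $\epsilon$, with probability $0.9$, using $n(s,\epsilon)$ pulls. Then concave instances have a finder that makes $n(\lceil C\kappa^2L^2\rceil,\epsilon)$ pulls.*

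*Proof.* Apply Lemma 4.1 with $u=0$ and $R=L$. Since $0$ is interior to $\mathcal A$, the set $\mathcal A\cap\mathrm{range}(\Gamma)$ is a convex body in $\mathrm{range}(\Gamma)$. With probability at least $0.9$, it contains an arm with mean at least $q$. Run the optimiser on it. ∎

For stochastic convex bandits in dimension $s$, with bounded losses and unrestricted computation, Fokkema et al. (2024) obtain regret $s^{3/2}\sqrt n\,\mathrm{polylog}(n,s)$ with high probability. Averaging the arms played gives $n(s,\epsilon)=s^3\epsilon^{-2}\,\mathrm{polylog}(s/\epsilon)$. Theorem 4.2 therefore yields a finder with $\tilde O(L^6/\epsilon^2)$ pulls.

### 4.2. Solving Linear Instances

The subspace above has dimension about $L^2$, so optimising a linear reward on it costs about $L^4/\epsilon^2$. To reach the lower bound, we use many parallel flats of dimension about $L$, and estimate the reward on all of them at once.

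For $p>0$, let $\mathcal Z_p$ be the set of means of probability measures $Q\le e^pP$. Then $a\in\mathcal Z_L\subseteq\mathcal A$. Put $\ell=\ln(2L)$.

**Lemma 4.3 (Covering).** *For $1\le p\le L$, the set $\mathcal Z_L$ is covered by $e^{Cp\ell}$ Euclidean balls of radius $C\kappa L\sqrt{\ell/p}$, centred in $\mathcal Z_L$.*

Sharper covering estimates for the closely related centroid bodies appear in Section 7 of arXiv:2612.43060. We claim no novelty for Lemma 4.3, and prove it in Appendix D for completeness.

Let $J=\lfloor\log_2L\rfloor$. For $0\le j\le J$, let $\mathcal N_j$ be the set of centres for $p=2^j$, and let $r_j=C\kappa L\sqrt{\ell/2^j}$ be the radius. Set
$$s=\lceil C\kappa^4L\ell\rceil,\qquad n=\lceil Cs^2\ell^2/\epsilon^2\rceil,\qquad\beta=24\kappa .$$
Let $\|\cdot\|$ be the norm with unit ball $\mathcal A\cap(-\mathcal A)$. Define $Y=Z\,\mathbf 1\{\|Z\|\le\beta\}$ and $\Sigma_Y=\mathbb E\,YY^\top$.

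> **Algorithm 2: NET-AND-FLAT**
> 1. For $t=1,\dots,n$, draw a copy $Y_t$ of $Y$, pull $Y_t/\beta$, and observe $R_t$. Set $\hat\theta=\frac\beta n\sum_tR_t\Sigma_Y^{-1}Y_t$.
> 2. Draw a $d\times s$ Gaussian matrix $\Gamma$. For each column $\Gamma_i$, pull each of $\pm\Gamma_i/\|\Gamma_i\|$ exactly $\lceil n/s\rceil$ times. From the two averages, set $\hat\eta_i=\|\Gamma_i\|(\bar R_i^+-\bar R_i^-)/2$.
> 3. Maximise $\langle\hat\theta,u\rangle+\langle\hat\eta,w\rangle$ subject to $u\in\mathcal N_J$, $|w|\le1/\kappa$ and $u+\Gamma w\in\mathcal A$. Return $u+\Gamma w$.

**Theorem 4.4 (Sample Complexity of Linear Instances).** *Algorithm 2 is a finder for linear instances, and makes $O(L^2\epsilon^{-2}\log^4(2L)\log^8(2d))$ pulls.*

*Proof.* **Sample complexity.** There are at most $5n=O(\kappa^8L^2\ell^4/\epsilon^2)$ pulls.

**Correctness.** Write $\mu(x)=\mu(0)+\langle\theta,x\rangle$. Applying (F4) to the gauge of $\mathcal A$ gives $\mathbb E\|Z\|\le2\kappa$, so $\Pr\{\|Z\|>\beta\}\le1/12$. For a unit vector $v$, the Cauchy–Schwarz inequality gives
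$$\mathbb E\big[\langle v,Z\rangle^2\mathbf 1\{\|Z\|>\beta\}\big]\le\sqrt{3/12}=\tfrac12 .$$
Thus $\Sigma_Y\succeq I/2$.

Since $\mathbb EY=0$, the estimate $\hat\theta$ is unbiased. For any $v$, the quantity $|R_t\langle\Sigma_Y^{-1}Y_t,v\rangle|$ is dominated by the absolute value of a centred Gaussian with variance at most $4|v|^2$. Hence $\langle\hat\theta-\theta,v\rangle$ is sub-Gaussian with parameter $C\kappa|v|/\sqrt n$.

Each point of $\mathcal N_j$ is within $r_{j-1}$ of a point of $\mathcal N_{j-1}$. By (4), this also holds for $j=0$ if we set $\mathcal N_{-1}=\{0\}$ and $r_{-1}=L+2$. Summing the largest errors over these links gives
$$\mathbb E\max_{u\in\mathcal N_J}|\langle\hat\theta-\theta,u\rangle|\le\frac{C\kappa}{\sqrt n}\sum_{j=0}^Jr_{j-1}\sqrt{2^j\ell}\le\frac{C\kappa^2L\ell^2}{\sqrt n}\le\frac\epsilon{40}.$$

Next, let $\eta=\Gamma^\top\theta$. Given $\Gamma$, the estimate $\hat\eta_i$ is unbiased for $\eta_i$ and has variance at most $s\|\Gamma_i\|^2/n$. The equivalence of Gaussian moments gives $\mathbb E\|Z\|^2\le C\kappa^2$. Therefore
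$$\mathbb E\sup_{|w|\le1/\kappa}|\langle\hat\eta-\eta,w\rangle|\le\frac{Cs}{\sqrt n}\le\frac\epsilon{40}.$$

By Markov's inequality, with probability at least $0.9$ the objective in step 3 is uniformly within $\epsilon/2$ of $\mu(u+\Gamma w)-\mu(0)$. Some fixed $u\in\mathcal N_J$ has $|a-u|\le r_J\le C\kappa\sqrt{L\ell}$. By Lemma 4.1, with probability at least $0.9$ some feasible pair has $u+\Gamma w\in T$. When both events hold, the output has mean at least $q-\epsilon$. ∎

For $L\le d$, this matches Theorem 3.1 up to a power of $\log d$. The pulls of Algorithm 2 do not depend on observed rewards.

### 4.3. On the Hardness of Weaker Assumptions

**Theorem 4.5 (Both Assumptions Are Needed).** *Let $\rho\le1/8$, $\epsilon\le1/16$ and $\delta\le1/10$. Each of the following classes requires $\Omega(1/(\rho\epsilon^2))$ expected pulls in the worst case:*

1. *linear rewards, with an arbitrary known $P$;*
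2. *quasi-concave rewards, with $P$ uniform on $[0,1]$.*

*Proof.* Let $m=\lceil1/\rho\rceil-1$, and use Bernoulli rewards. For the first class, let $\mathcal A$ be the probability simplex on $m$ coordinates, let $P$ be uniform on its vertices, and set $\mu_i(x)=1/2+3\epsilon x_i$. For the second, partition $[0,1]$ into equal intervals $I_1,\dots,I_m$, and set $\mu_i=1/2+3\epsilon\mathbf 1_{I_i}$.

In both cases, the sets of $[\epsilon,\rho]$-optimal arms for $\mu_1,\dots,\mu_m$ are disjoint, and $\sum_i(\mu_i(x)-1/2)^2\le9\epsilon^2$ for every $x$. Suppose that an algorithm makes $n$ expected pulls when $\mu\equiv1/2$. The KL divergences from this run to the runs under the $\mu_i$ sum to at most $48n\epsilon^2$.

Under $\mu\equiv1/2$, the output is correct for $\mu_i$ with probability at most $1/2$, for all but at most one $i$. For each such $i$, Pinsker's inequality makes the divergence at least $2(0.4)^2$. Hence $n\ge(m-1)/(150\epsilon^2)$. ∎

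We have not obtained independence of $d$ and the rate $\epsilon^{-2}$ in a single algorithm, and leave this as a conjecture.

**Conjecture.** *Concave instances have a finder that makes $\mathrm{poly}(L,\log(1/\epsilon))/\epsilon^2$ pulls in every dimension.*

## 5. Conclusion

With a concave reward and a log-concave sampling distribution, reaching the best $\rho$ fraction of arms takes only polylogarithmically many pulls in $1/\rho$, however large the dimension. For linear rewards, the exponent of $\log(1/\rho)$ is two, up to factors polylogarithmic in $d$. The best exponent for concave rewards remains open. Our bounds count pulls only, and efficient implementations of Algorithms 1 and 2 are a further question.

## Appendix A. Facts about Log-Concave Distributions

Log-concavity is preserved by restriction to convex sets and, by Prékopa's theorem, by taking marginals.

**(F1)** A real log-concave variable $X$ with mean $0$ and variance $1$ satisfies $\Pr\{|X|>t\}\le e^{1-t}$ and $\Pr\{X\ge0\}\ge1/e$ (Lovász and Vempala, 2007). A nonnegative log-concave variable satisfies $\operatorname{Var}X\le(\mathbb EX)^2$ (Karlin et al., 1961).

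**(F2)** Let $\nu$ be $\alpha$-strongly log-concave, let $\varphi$ be $\beta$-Lipschitz, and let $\nu'\propto e^\varphi\nu$. Then
$$\mathbb E_\nu e^{\varphi-\mathbb E_\nu\varphi}\le e^{\beta^2/(2\alpha)},\qquad W_2(\nu',\nu)^2\le\frac2\alpha\mathrm{KL}(\nu'\|\nu)\le\frac{\beta^2}{\alpha^2}.$$
These are the concentration, transport and log-Sobolev inequalities (Bobkov and Ledoux, 2000).

**(F3)** A log-concave density $f$ on $\mathbb R^m$ with covariance $S$ satisfies $C^{-m}\le\sup f\cdot\sqrt{\det S}\le C^m$. The lower bound is elementary. The upper bound is the slicing theorem (Klartag and Lehec, 2025).

**(F4)** Let $X$ be isotropic and log-concave in $\mathbb R^d$. Let $\|\cdot\|$ be a *gauge*, meaning a finite, nonnegative, convex, positively homogeneous function. Then, with $\kappa=C\ln(2d)$,
$$\kappa^{-1}\mathbb E\|Z\|\le\mathbb E\|X\|\le\kappa\,\mathbb E\|Z\|.$$
This is Corollary 1.6 of Bizeul and Klartag (2025). The upper bound rests on earlier work of Eldan and Lehec.

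We also need two elementary consequences of log-concavity. First, let $\nu$ be log-concave with mean $b$ and covariance $\Sigma$, and let the probability measure $Q\le e^p\nu$ have mean $b'$. Applying (F1) in the direction of $\Sigma^{-1/2}(b'-b)$ gives
$$|\Sigma^{-1/2}(b'-b)|\le\int_0^\infty\min\{1,e^{p+1-t}\}\,dt=p+2.\tag{4}$$

Second, let $\phi$ be a log-concave function on $\mathbb R^m$ with $0<\int\phi\le1$. Integrating $\sqrt{\phi(x)\phi(x_0)}\le\phi((x+x_0)/2)$ over $x$, and optimising over $x_0$, gives
$$\int\sqrt\phi\le\frac{2^m}{\sqrt{\sup\phi}}.\tag{5}$$

## Appendix B. Proof of Lemma 3.3

**Construction.** Define
$$P_t(dx)\propto e_t(x)P(dx),\qquad e_t(x)=\exp\big(\langle c_t,x\rangle-\tfrac12x^\top B_tx\big).$$
Let $b_t$ and $\Sigma_t$ be the mean and covariance of $P_t$, and put $D_t=(\Sigma_t+\Sigma_0)^{-1}$. Starting from $c_0=0$ and $B_0=0$, let
$$dc_t=D_t^{1/2}\,dW_t+D_tb_t\,dt,\qquad dB_t=D_t\,dt,$$
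where $W_t$ is a Brownian motion. Since $\mathcal A$ is compact and $D_t\preceq\Sigma_0^{-1}$, the coefficients are bounded smooth functions of $(c_t,B_t)$. A solution therefore exists for all time.

With $\tau=1/(8L)$ and $z_t=(b_t+b_0)/2$, set
$$\nu=P_\tau,\qquad B=B_\tau,\qquad z=\frac1\tau\int_0^\tau z_t\,dt .$$
The point $z$ is interior because $b_0$ is. Part 1 is immediate from the form of $P_\tau$.

**Part 2.** Let $\psi$ be an affine function that is nonnegative on $\mathcal A$ and has gradient $g\ne0$. By (F1), $g^\top\Sigma_tg\le\psi(b_t)^2$, and so
$$g^\top D_t^{-1}g\le\psi(b_t)^2+\psi(b_0)^2\le4\psi(z_t)^2 .$$
For any $v$, the Cauchy–Schwarz inequality gives $v^\top D_tv\ge\langle g,v\rangle^2/(4\psi(z_t)^2)$. Integrate over $t$ and apply Jensen's inequality to $r\mapsto r^{-2}$. This gives $|v|_B^2\ge\tau\langle g,v\rangle^2/(4\psi(z)^2)$, that is,
$$|\langle g,v\rangle|\le\sqrt{32L}\;\psi(z)\,|v|_B .\tag{6}$$
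The inequality is trivial when $g=0$.

Now fix $x\in\mathcal A$. Let $\psi\ge\mu$ be an affine function that touches $\mu$ at the interior point $\bar x=(1-\alpha)x+\alpha z$. Then $\psi\ge0$ on $\mathcal A$, and
$$1\ge\psi(\bar x)=(1-\alpha)\psi(x)+\alpha\psi(z)\ge\alpha\psi(z).$$
For any $x'\in\mathcal A$, inequality (6) now yields
$$\mu((1-\alpha)x'+\alpha z)-\mu(\bar x)\le(1-\alpha)\langle g,x'-x\rangle\le\frac{\sqrt{32L}}\alpha|x'-x|_B .$$
Exchanging $x$ and $x'$ proves Part 2.

**Part 3.** Itô's formula gives $de_t(x)=e_t(x)\langle x,dc_t\rangle$. If $a_t$ is the mean of $P_t(\cdot\mid T)$, it follows that
$$d\ln\int_Te_t\,dP=\langle a_t,dc_t\rangle-\tfrac12a_t^\top D_ta_t\,dt .$$
Subtract this from the same identity for $\mathcal A$. With $H_t=2-\ln P_t(T)$ and $u_t=D_t^{1/2}(a_t-b_t)$, we obtain
$$dH_t=-\langle u_t,dW_t\rangle+\tfrac12|u_t|^2dt .$$
Since $D_t\preceq\Sigma_t^{-1}$, inequality (4) gives $|u_t|\le H_t$. Also $H_0\le L$.

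Stop the process when $H_t$ reaches $4L$. At time $\tau$, the stopped process is positive and has mean at most $L+8L^2\tau=2L$. It has therefore reached $4L$ with probability at most $1/2$. Otherwise, $\nu(T)\ge e^{-4L}$. ∎

## Appendix C. Proof of Lemma 4.1

We first show that conditioning substantially changes the variance in only a few directions.

**Lemma C.1.** *There is an absolute constant $C_0$ with the following property. Let $P$ be isotropic and log-concave, and let $Q\le e^pP$ be a log-concave probability measure with covariance $S$. Then at most $2p$ eigenvalues of $S$ exceed $C_0$, and at most $2p$ are below $1/C_0$.*

*Proof.* Let $f$ and $g$ be the marginal densities of $P$ and $Q$ on an $m$-dimensional subspace $E$. Then $g\le e^pf$, so $\sup g\le e^p\sup f$. By (5),
$$1=\int g\le\sqrt{e^p\sup g}\int\sqrt f\le2^m\sqrt{e^p\sup g/\sup f}.$$
Thus $|\ln(\sup g/\sup f)|\le p+m\ln4$. By (F3), the covariance $S_E$ of $g$ satisfies $|\ln\det S_E|\le2p+C_1m$ for an absolute constant $C_1$.

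Set $C_0=e^{C_1+1}$. Take $E$ to be spanned by the eigenvectors with eigenvalues above $C_0$, or by those with eigenvalues below $1/C_0$. In either case $(C_1+1)m\le2p+C_1m$. ∎

*Proof of Lemma 4.1.* Let $X\sim P(\cdot\mid T)$ have covariance $S$. Its mean $a$ is interior to $T$, so $T-a$ has a finite gauge $\|\cdot\|_T$, and $\|X-a\|_T\le1$. Applying (F4) to the isotropic vector $S^{-1/2}(X-a)$ gives $\mathbb E\|S^{1/2}Z\|_T\le\kappa$.

Let $F$ be spanned by $a-u$ and the eigenvectors of $S$ with eigenvalues below $1/C_0$. By Lemma C.1, $m=\dim F\le2L+1$. The orthogonal projection $\Pi$ onto $F^\perp$ satisfies $\Pi\preceq C_0S$. Hence $\sqrt{C_0}\,S^{1/2}Z$ has the law of $\Pi Z$ plus an independent centred Gaussian. Jensen's inequality gives
$$\mathbb E\|\Pi Z\|_T\le\sqrt{C_0}\,\kappa .$$

View $(I-\Pi)\Gamma$ as an $m\times s$ Gaussian matrix. Its least singular value is at least $\sqrt s-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$. As $s\ge CL$, it is at least $\sqrt s/2$ with probability at least $0.95$. On this event, the least-norm solution of $(I-\Pi)\Gamma w=a-u$ has $|w|\le2R/\sqrt s\le1/\kappa$. (If $m=0$, take $w=0$.)

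This $w$ is independent of $\Pi\Gamma$. Conditionally on $(I-\Pi)\Gamma$, the vector $u+\Gamma w-a=\Pi\Gamma w$ therefore has the law of $|w|\Pi Z$. Its expected gauge is at most $2\sqrt{C_0}\,\kappa R/\sqrt s\le0.05$. With conditional probability at least $0.95$ the gauge is below $1$, and then $u+\Gamma w\in T$. ∎

## Appendix D. Proof of Lemma 4.3

**Scaling.** The set $\mathcal Z_p$ is compact and convex. Fix $\theta\ne0$. Among measures $Q\le e^pP$, the unique maximiser of $\mathbb E_Q\langle\theta,X\rangle$ is $P$ conditioned on a half-space of mass $e^{-p}$. The maximum equals $\int_0^\infty\xi(p+t)e^{-t}dt$, where $\xi$ is the inverse of the convex increasing function $v\mapsto-\ln P\{\langle\theta,X\rangle\ge v\}$.

This maximum is concave in $p$, vanishes at $p=0$, and is positive for $p>0$. Hence $0$ is interior to $\mathcal Z_p$, and
$$\mathcal Z_p\subseteq\mathcal Z_{p'}\subseteq(p'/p)\mathcal Z_p\qquad(0<p\le p').\tag{7}$$
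So $\mathcal Z_p$ varies continuously with $p$. It shrinks to $\{0\}$ as $p\to0$, because $\mathcal A$ is bounded. Each nonzero $u\in\mathcal Z_p$ thus lies on the boundary of some $\mathcal Z_{p''}$ with $p''\le p$, and is the mean of a half-space restriction of $P$. In particular, every $u\in\mathcal Z_p$ is the mean of a *log-concave* $Q\le e^pP$.

**Packing.** Let $1\le p\le L$, and let $u_1,\dots,u_n\in\mathcal Z_p$ be distinct, with $n\ge2$. Define the seminorm
$$\|x\|_*=\max_{i\ne j}\frac{\langle x,u_i-u_j\rangle}{|u_i-u_j|}.$$
It satisfies $\|x\|_*\le|x|$ and $\|u_i-u_j\|_*=|u_i-u_j|$. We claim that, for $R=C\kappa\sqrt{\ln n}$ and an absolute constant $C_2$,
$$P\{\|X-u_i\|_*\le R+1\}\ge e^{-C_2p\ell}\quad\text{for each }i.\tag{8}$$

Fix $u=u_i$, and take a log-concave $Q\le e^pP$ with mean $u$. Let $E$ be spanned by the eigenvectors of its covariance with eigenvalues above $C_0$. By Lemma C.1, $m=\dim E\le2p$. By (F4) and the bound on the maximum of $n^2$ Gaussians,
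$$\mathbb E_Q\|\Pi_{E^\perp}(X-u)\|_*\le R/10 .$$
The convex set $K=\{x:\|\Pi_{E^\perp}(x-u)\|_*\le R\}$ therefore has $Q(K)\ge0.9$. This proves (8) if $m=0$.

Otherwise, let $\phi$ be the density on $E$ of $\Pi_E(X-u)$ under the unnormalised restriction of $Q$ to $K$. It is log-concave. By (F1), it gives mass at least $1/e-0.1>1/4$ to every half-space through $0$. The convex set $\{\phi>\phi(0)\}$ omits $0$, so it misses an open half-space through $0$. Using (5),
$$\frac14\le\int_{\phi\le\phi(0)}\phi\le\sqrt{\phi(0)}\int\sqrt\phi\le2^m\sqrt{\frac{\phi(0)}{\sup\phi}} .$$
Consequently, for $r\ge1$,
$$\phi(x/r)\ge\min\{\phi(0),\phi(x)\}\ge4^{-m-2}\phi(x).$$

The tail bound in (F1) gives $\mathbb E_Q\langle v,X\rangle^2\le Cp^2$ for every unit vector $v$. So $\phi$ has mass at least $0.8$ on the ball of radius $r=Cp^{3/2}$. Rescaling, it has mass at least $0.8\cdot4^{-m-2}r^{-m}$ on the unit ball. Since $P\ge e^{-p}Q$ and $m\le2p$, this proves (8).

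Take $n=\lfloor e^{C_2p\ell}\rfloor+1$. The events in (8) cannot all be disjoint, so two of the $u_i$ are within distance $2R+2\le C\kappa\sqrt{p\ell}$. A maximal subset of $\mathcal Z_p$ with pairwise distances greater than this has fewer than $n$ points, and gives a cover of $\mathcal Z_p$.

By (7), dilating this cover by $L/p$ covers $\mathcal Z_L$. Moving the centres into $\mathcal Z_L$ at most doubles the radius. ∎
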